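# Sharp likelihood guarantees for logistic regression fits of misspecified Gibbs point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs point process models are commonly fitted by a logistic regression that separates data points from random dummy points. We determine how well this criterion controls the likelihood when the model is wrong. Let the dimension be $d\ge2$, let the model have range $R$, and let the conditional intensities of both model and data be bounded by $\bar\lambda$. If the logistic risk of the model exceeds that of the best classifier by a small amount $K$ per unit volume, then the Kullback–Leibler divergence per unit volume is at most
$$C_d\{(\bar\lambda R)^d/\log(1/K)\}^{1/(d-1)}.$$
This holds in every bounded window, without stationarity or mixing. When $\bar\lambda R^d$ is large, the bound is attained, up to a factor depending only on $d$, by Widom–Rowlinson models approaching phase coexistence. For identifiable log-linear models under boundedness conditions, Poisson dummy points and arbitrary data in a cube, we also prove an oracle inequality for the divergence of the fitted model. It is linear outside a small set of reference parameters. In general it involves a square root, which cannot be improved.

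*Keywords:* logistic regression, metastability, misspecification, oracle inequality, phase transition, pseudolikelihood, relative entropy.

## 1 Introduction

The likelihood of a Gibbs point process contains an intractable normalizing constant, so these models are mostly fitted through their conditional intensity. The usual criteria are the pseudolikelihood of Besag (1977) and the logistic regression likelihood of Baddeley et al. (2013), which treats fitting as the problem of telling data points from dummy points. Baddeley et al. proved consistency and asymptotic normality for stationary finite range models, also under phase transition. Later work treats infinite range interactions (Coeurjolly and Lavancier, 2017) and inhomogeneous models (Ba and Coeurjolly, 2023).

These results assume that the model generated the data. In applications the model is an approximation, and the criterion decides which approximation is selected. Logistic regression examines one point at a time, whereas the fitted model is used to simulate whole patterns. A perfect logistic fit identifies the distribution in a bounded window (Nguyen and Zessin, 1979), but this leaves two questions. Does a nearly perfect logistic fit imply a nearly perfect fit in likelihood, uniformly in the size of the window? If the family contains a good model, does logistic regression find one?

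The first question can be approached through logarithmic Sobolev and related inequalities (Koehler et al., 2023). Constants that do not grow with the window are available under weak interaction. They are not available across a phase transition, where the theory of Baddeley et al. still applies.

In this paper we answer both questions for locally stable finite range models at every activity. First, for locally stable data, the excess logistic risk controls the divergence per unit volume with a logarithmic modulus. Second, for log-linear families and arbitrary data, the divergence of the fitted model is controlled by the square root of the best divergence in the family. Third, one construction shows that both bounds are optimal. In this example no classifier improves on the model selected by logistic regression by more than an exponentially small amount. Yet a type that makes up at most one percent of the data makes up at least half of the points under that model.

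Section 2 gives background, and Section 3 introduces the two measures of misfit and discusses earlier work. Section 4 states the general results and Section 5 the example. Conditions and proofs are in the appendices.

## 2 Background and notation

Throughout, $d\ge2$ and $W\subset\mathbb R^d$ is a bounded Borel set of volume $|W|>0$. Points carry marks in a standard Borel space with reference probability $\mu$, and $\mathrm du$ is the product of Lebesgue measure and $\mu$. Distances refer to locations, $\mathcal B(u,R)$ is a closed ball, and $\int_A\mathrm du$ runs over marked points located in $A$. For a configuration $x$, we write $x_A$ for its restriction to $A$ and $n(x)$ for its number of points. Cubes are half-open and parallel to the axes.

Let $\nu_A$ be the measure on finite configurations in $A$ given by
$$\int F\,\mathrm d\nu_A=\sum_{k\ge0}\frac1{k!}\int_{A^k}F(\{u_1,\dots,u_k\})\,\mathrm du_1\cdots\mathrm du_k .$$
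Then $\nu_A(\{\emptyset\})=1$, $\int c^{n(x)}\nu_A(\mathrm dx)=e^{c|A|}$, and $\nu_{A\cup S}=\nu_A\otimes\nu_S$ for disjoint $A$ and $S$.

### 2.1 Locally stable point processes

A law $Q$ on configurations in $W$ is **$\bar\lambda$-stable** if it has a density $q$ with respect to $\nu_W$ such that
$$q(x\cup u)=q(x)\lambda_Q(u,x),\qquad 0\le\lambda_Q\le\bar\lambda .$$
The function $\lambda_Q$ is the Papangelou conditional intensity. It may be inhomogeneous and of unlimited range. The class is closed under mixtures, so it includes Cox processes with bounded intensity and locally stable Gibbs processes with a bounded latent trend.

For $X\sim Q$ and $F\ge0$, the Georgii–Nguyen–Zessin (GNZ) formula reads
$$\mathrm E\sum_{u\in X}F(u,X\setminus u)=\mathrm E\int_WF(u,X)\lambda_Q(u,X)\,\mathrm du .$$
The conditional law of $X_A$ given $X_{W\setminus A}$ is again $\bar\lambda$-stable, and the $k$th factorial moment of $n(X_A)$ is at most $(\bar\lambda|A|)^k$. Consequently, for $s\ge0$,
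$$Q(X_A=\emptyset\mid X_{W\setminus A})\ge e^{-\bar\lambda|A|},\qquad \mathrm Ee^{s\,n(X_A)}\le\exp\{(e^s-1)\bar\lambda|A|\}.\tag{2.1}$$

### 2.2 Gibbs models

A **model of range $R>0$** is a $\bar\lambda$-stable law $P$, with density $f$ and conditional intensity $\lambda$, such that $\lambda(u,x)=\lambda(u,x_{\mathcal B(u,R)})$. Hard cores, interactions of any order, covariates and fixed boundary conditions are allowed. No lower bound on $\lambda$ is imposed. A log-linear family $P_\theta$ has
$$\lambda_\theta(u,x)=H(u,x)\exp\{\theta^\top t(u,x)\},\qquad\theta\in\Theta\subset\mathbb R^p.\tag{2.2}$$

## 3 Two measures of misfit

### 3.1 Logistic risk and relative entropy

Let $X\sim Q$, where $Q$ is $\bar\lambda$-stable, and let $D$ be an independent dummy process of constant intensity $\rho>0$. The logistic regression log-likelihood of a function $g\ge0$ is
$$\mathsf{LRL}(g)=\sum_{u\in X}\log\frac{g(u,X\setminus u)}{g(u,X\setminus u)+\rho}+\sum_{u\in D}\log\frac{\rho}{g(u,X)+\rho}.$$
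By the GNZ and Campbell formulae, its expectation is largest at $g=\lambda_Q$. The excess risk of the model per unit volume is
$$K(Q|P)=\frac{\mathrm E\,\mathsf{LRL}(\lambda_Q)-\mathrm E\,\mathsf{LRL}(\lambda)}{|W|}=\frac1{|W|}\int_W\mathrm E\,\Phi_\rho\big(\lambda_Q(u,X),\lambda(u,X)\big)\,\mathrm du,$$
where
$$\Phi_\rho(a,b)=a\log\frac ab-(a+\rho)\log\frac{a+\rho}{b+\rho}.$$
This is the contrast in Appendix D.1 of Baddeley et al. (2013), with the true conditional intensity now allowed to lie outside the model.

The corresponding quantity for the pseudolikelihood on $A\subseteq W$ is
$$J(A)=\int_A\mathrm E\,\Phi\big(\lambda_Q(u,X),\lambda(u,X)\big)\,\mathrm du,\qquad\Phi(a,b)=a\log\frac ab-a+b,$$
with $\Phi(0,b)=b$ and $\Phi(a,0)=\infty$ for $a>0$. We have $\Phi(a,b)=\int_b^a(a-s)s^{-1}\mathrm ds$, and $\Phi_\rho$ is the same integral with the extra factor $\rho/(s+\rho)$. Hence
$$K(Q|P)\le J(W)/|W|\le(1+\bar\lambda/\rho)K(Q|P).\tag{3.1}$$

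The misfit in likelihood is the Kullback–Leibler divergence per unit volume,
$$h(Q|P)=\mathrm{KL}(Q|P)/|W|.$$
The two measures are linked by the excess risk of the conditional likelihood of a region,
$$\mathcal E(A)=\mathrm E\,\mathrm{KL}\big(Q(X_A\in\cdot\mid X_{W\setminus A})\,\big|\,P(X_A\in\cdot\mid X_{W\setminus A})\big).$$
In particular, $\mathcal E(W)=|W|\,h(Q|P)$.

### 3.2 Relation to existing results

#### 3.2.1 Entropy inequalities

When $P$ is Poisson, $\mathcal E(W)\le J(W)$ is the inequality of Wu (2000). Related inequalities with constants independent of the window hold for weakly interacting systems (Dai Pra and Posta, 2013; Caputo et al., 2015). Göbel et al. (2026) derive uniqueness and mixing from spectral gaps.

At arbitrary activity, zero specific relative entropy characterizes Gibbs measures (Dereudre, 2016). So does zero entropy dissipation, in the settings of Holley (1971) and Jahnel et al. (2025). Erbar et al. (2026) study specific relative entropy through a transport geometry. We know of no earlier bound on $h$ in terms of $K$ for point processes that is uniform in the window at every activity.

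For lattice spins with bounded interactions, a constant of order $\exp(C\ell^{d-1})$ in a cube of side $\ell$ is classical (Martinelli, 1999), and a lattice analogue of Theorem 4.2 could be derived from it. Chen (2024) factorizes entropy by recursion over separating sets. We use such a recursion too. Lemmas A.2 and A.4 make it work with unbounded point counts and without a lower bound on $\lambda$.

#### 3.2.2 Metastability

A phase that is unstable by an amount $\eta$ can persist for a time exponential in $\eta^{1-d}$. For Ising models, see Capocaccia et al. (1974) and Schonmann (1994). Jayakumar et al. (2024) show that conditional likelihood recovers the parameters of discrete models from metastable samples. Our example exploits this phenomenon. We construct the metastable law by a bounded perturbation that preserves the symmetry between two types, so that it is locally stable and exists in arbitrarily large windows.

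## 4 Theoretical results for misspecified models

Put $a_d=8d\,3^{d-1}$. The first result passes from points to cubes, and from cubes to the window.

**Proposition 4.1.** *Let $Q$ be $\bar\lambda$-stable, let $P$ be a $\bar\lambda$-stable model of range $R$, and suppose that $J(W)<\infty$.*

*(i) If $A\subseteq W$ lies in a cube of side $\ell\ge R$, then*
$$\mathcal E(A)\le2\exp(a_d\bar\lambda R\ell^{d-1})\,J(A).$$

*(ii) For every integer $m\ge2d$ there are disjoint cubes $\Delta_j$ of side $(2m-1)R$ such that*
$$\mathcal E(W)\le\frac{6d\bar\lambda}{m}|W|+2\sum_j\mathcal E(\Delta_j\cap W).$$

**Theorem 4.2.** *Let $Q$ be $\bar\lambda$-stable and let $P$ be a $\bar\lambda$-stable model of range $R$. Write $K=K(Q|P)$. For every integer $m\ge2d$,*
$$h(Q|P)\le\frac{6d\bar\lambda}{m}+4\Big(1+\frac{\bar\lambda}\rho\Big)\exp\{a_d\bar\lambda R^d(2m)^{d-1}\}\,K.\tag{4.1}$$
*Consequently there are $C_d$, depending only on $d$, and $k_0>0$, depending only on $d,\bar\lambda,R,\rho$, such that*
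$$h(Q|P)\le C_d\left\{\frac{(\bar\lambda R)^d}{\log(1/K)}\right\}^{1/(d-1)}\qquad\text{whenever }0<K\le k_0.\tag{4.2}$$

**Remark 4.3** (Stationary processes). Inequality (4.1) is linear. For a locally stable process on $\mathbb R^d$, it can therefore be applied conditionally on the pattern outside $W$ and then averaged. Thus (4.1) and (4.2) also bound the expected conditional divergence per unit volume. If data and model are translation invariant, $K$ becomes the expectation of $\Phi_\rho(\lambda_Q,\lambda)$ at the origin, with a mark drawn from $\mu$. Ergodicity is not needed.

**Remark 4.4** (On the bound for $\lambda_Q$). Some condition on $Q$ is necessary. Let $P$ be Poisson with intensity one. Let $Q$ be Poisson with intensity $1+M$ on a fraction $\delta/M$ of $W$, and one elsewhere. Then $K=O(\delta)$ uniformly in $M\ge1$, while $h\sim\delta\log M$ as $M\to\infty$.

We now turn to the fitted model, where no stability of $Q$ is required. Let $D$ be Poisson and let $\widehat\theta$ be a measurable maximizer of $\mathsf{LRL}(\lambda_\theta)$ over $\Theta$. The conditions in Appendix B cover, among others, the area-interaction, Geyer saturation and multitype hard core models, and Strauss models with strictly negative interaction parameters.

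**Theorem 4.5.** *Assume (B1)–(B3), and let $W$ be a cube of side at least $R$, with any fixed boundary condition. Let $Q$ be any law on finite configurations in $W$. Let $\theta\in\Theta$ be such that*
$$\varepsilon=h(Q|P_\theta)+|W|^{-1}$$
*is finite. Then*
$$\mathrm E_Q\|\widehat\theta-\theta\|^2\le C\varepsilon,\tag{4.3}$$
$$\mathrm E_Q\,h(Q|P_{\widehat\theta})\le C\min\{\varepsilon+\sqrt\varepsilon,\ \chi_W(\theta)\,\varepsilon\}.\tag{4.4}$$
*Here $\chi_W\ge1$ does not depend on $Q$, and for every $s>0$ the set $\{\theta\in\Theta:\chi_W(\theta)>s\}$ has Lebesgue measure at most $C/s$. The constant $C$ depends only on the family, $\Theta$ and $\rho$.*

## 5 A worst case example

Consider the two-type model of Widom and Rowlinson (1970). The marks are $+$ and $-$, the measure $\mu$ is uniform, and a point $u$ of type $\tau$ has conditional intensity
$$\lambda_\theta(u,x)=e^{\theta_\tau}\,\mathbf 1(x\text{ has no point of type }-\tau\text{ in }\mathcal B(u,R)).$$
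We use the empty boundary condition and choose the unit of length so that $R=2\sqrt d$. For $z>0$ put
$$\theta(\eta)=(\theta_+,\theta_-)=(\log(2z)+\eta,\ \log(2z)),\qquad\Theta=\theta(0)+[-1,1]^2 .$$
This family satisfies (B1)–(B3).

**Theorem 5.1.** *There are $z_0,c_d>0$, depending only on $d$, with the following property. Fix $z\ge z_0$ and $\rho>0$, and put $e_\eta=\exp(-c_dz\eta^{1-d})$. For every sufficiently small $\eta>0$ there are arbitrarily large cubes $W$ carrying a $4z$-stable law $Q$ such that, with $J$ and $\mathcal E$ computed relative to $P_{\theta(\eta)}$:*

*(i) $K(Q|P_{\theta(\eta)})\le J(W)/|W|\le e_\eta$, but $h(Q|P_{\theta(\eta)})\ge z\eta/7$.*

*(ii) The numbers $n_\pm$ of points of each type satisfy $\mathrm En_+\le0.01\,\mathrm En_-$ under $Q$, and $\mathrm En_+\ge\mathrm En_-$ under $P_{\theta(\eta)}$.*

*(iii) $\mathcal E(\Delta)\le e_\eta$ for every cube $\Delta$ of side at most $c_d/\eta$ at distance more than $R$ from $W^c$.*

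*(iv) $h(Q|P_{\theta(0)})+|W|^{-1}\le C\eta^2$, where $C$ depends only on $d$ and $z$.*

*(v) $\mathrm E_Q\|\widehat\theta-\theta(\eta)\|\le e_\eta$ and $\mathrm E_Q\,h(Q|P_{\widehat\theta})\ge z\eta/8$.*

By (iv) and (v), the term $\sqrt\varepsilon$ in (4.4) cannot be replaced by $o(\sqrt\varepsilon)$. Part (i) gives the exact order of the worst case in Theorem 4.2.

**Corollary 5.2.** *For two-type processes, let $\psi(k)$ be the supremum of $h(Q|P)$ over all windows, all $\bar\lambda$-stable $Q$ and all $\bar\lambda$-stable models $P$ of range $R$ with $K(Q|P)\le k$. If $\bar\lambda R^d$ exceeds a constant depending only on $d$, then for all sufficiently small $k>0$,*
$$c_d'\le\psi(k)\left\{\frac{\log(1/k)}{(\bar\lambda R)^d}\right\}^{1/(d-1)}\le C_d,$$
*where $c_d'>0$ and $C_d$ depend only on $d$.*

**Remark 5.3** (Other local methods). More dummy points do not help, because (i) also covers the exact pseudolikelihood. Nor do moderately large blocks. Suppose that $|F|\le1$ and that $F$ has conditional mean zero under $P_{\theta(\eta)}$, given the pattern outside a cube as in (iii). Pinsker's inequality gives $|\mathrm E_QF|\le\sqrt{2e_\eta}$. On the other hand, Proposition 4.1(ii) with $m\ge336d/\eta$ gives $\sum_j\mathcal E(\Delta_j\cap W)\ge z\eta|W|/28$. Thus $1/\eta$ is the order of the block side at which conditional likelihoods begin to register the misfit.

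**Remark 5.4** (Scope of the example). Marks and hard cores are not essential. Part (i) also holds for the unmarked area-interaction process formed by the points of type $+$ (Appendix D.5). However, the models in the example approach the line $\theta_+=\theta_-$ as $\eta\to0$. We do not decide whether one fixed stationary model can attain the order in (4.2).

# Appendices

## A Proofs of Proposition 4.1 and Theorem 4.2

Assume $J(W)<\infty$. Then $\lambda(u,x)>0$ for almost every $(u,x)$ with $q(x\cup u)>0$. Induction on the number of points gives $Q\ll P$.

If $\varphi_1,\varphi_2\ge0$ have integrals $\alpha,\beta>0$, then
$$\int\Phi(\varphi_1,c\varphi_2)=\alpha\,\mathrm{KL}(\varphi_1/\alpha\,|\,\varphi_2/\beta)+\Phi(\alpha,c\beta).$$
It follows that
$$\mathcal E(A)=\int\min_{c\ge0}\Big[\int\Phi\big(q(\omega\cup y),cf(\omega\cup y)\big)\,\nu_A(\mathrm dy)\Big]\nu_{W\setminus A}(\mathrm d\omega).\tag{A.1}$$
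A minimizer is the ratio $c_A(\omega)$ of the $\nu_A$-integrals of $q(\omega\cup\cdot)$ and $f(\omega\cup\cdot)$, taken as zero when the first integral vanishes.

### A.1 From points to cubes

**Lemma A.1.** *For $a,b,a',b'\ge0$, with the convention $0\cdot\infty=0$,*
$$\Phi(aa',bb')\le4\max(a',b')\,\Phi(a,b)+2a\,\Phi(a',b').$$

*Proof.* Write $\Phi=\Phi(a,b)$ and $\Phi'=\Phi(a',b')$. We use the elementary bounds
$$\Phi\ge(\sqrt a-\sqrt b)^2,\qquad2\max(a,b)\Phi\ge(a-b)^2 .$$
Suppose first that all four numbers are positive. Then
$$\Phi(aa',bb')=a'\Phi+a\Phi'+(a-b)(a'-b').$$
The last term is positive in two cases. If $a>b$ and $a'>b'$, it is at most $\sqrt{2a\Phi}\sqrt{2a'\Phi'}\le a'\Phi+a\Phi'$. If $a<b$ and $a'<b'$, then
$$b-a=(\sqrt b-\sqrt a)^2+2\sqrt a(\sqrt b-\sqrt a)\le\Phi+2\sqrt{a\Phi}$$
and $b'-a'\le\min(b',\sqrt{2b'\Phi'})$. The last term is then at most
$$b'\Phi+2\sqrt{2b'\Phi\cdot a\Phi'}\le3b'\Phi+a\Phi'.$$
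This proves the claim for positive arguments.

If $aa'=0$, the left side equals $bb'$. The claim follows from $\Phi=b$ when $a=0$, and from $b\le2a+2\Phi$ when $a'=0$. If $aa'>0$ and $bb'=0$, the right side is infinite. ∎

**Lemma A.2.** *For disjoint Borel sets $A,S\subseteq W$,*
$$\mathcal E(A\cup S)\le e^{4\bar\lambda|S|}\{\mathcal E(A)+2J(S)\}.$$

*Proof.* Let $\omega$ be a configuration outside $A\cup S$. Regard it as a configuration outside $A$ with no points in $S$, and use $c=c_A(\omega)$ in formula (A.1) for $A\cup S$.

Let $x_0=\omega\cup y$ with $y$ in $A$, and let $x_j=x_0\cup\{u_1,\dots,u_j\}$ with $u_1,\dots,u_k$ in $S$. Applying Lemma A.1 $k$ times gives
$$\begin{aligned}\Phi\big(q(x_k),cf(x_k)\big)\le{}&(4\bar\lambda)^k\,\Phi\big(q(x_0),cf(x_0)\big)\\&+2\sum_{j=1}^k(4\bar\lambda)^{k-j}q(x_{j-1})\,\Phi\big(\lambda_Q(u_j,x_{j-1}),\lambda(u_j,x_{j-1})\big).\end{aligned}$$
Divide by $k!$, integrate over $u_1,\dots,u_k,y,\omega$, and sum over $k$.

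The first term gives $e^{4\bar\lambda|S|}$ times the contribution to (A.1) for $A$ from configurations with no points in $S$. This contribution is at most $\mathcal E(A)$.

In the second term, use $k!\ge(j-1)!\,(k-j)!$. The variables $u_{j+1},\dots,u_k$ give the factor $e^{4\bar\lambda|S|}$. The configuration $x_{j-1}$ is then integrated against $q\,\mathrm d\nu_W$, and $u_j$ over $S$. The result is at most $2e^{4\bar\lambda|S|}J(S)$. ∎

Call sets *separated* if any two points in different sets are more than $R$ apart.

**Lemma A.3.** *If $A_1,\dots,A_k$ are separated, then $\mathcal E(\bigcup_jA_j)\le\sum_j\mathcal E(A_j)$.*

*Proof.* Condition on the pattern outside the union. Under $P$, the patterns $X_{A_j}$ are then independent. The chain rule expresses the divergence as a sum whose $j$th term concerns $X_{A_j}$ given $X_{A_1},\dots,X_{A_{j-1}}$. The reference law in this term does not depend on the patterns in the other sets. By convexity, conditioning also on $X_{A_{j+1}},\dots,X_{A_k}$ can only increase its expectation. ∎

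*Proof of Proposition 4.1(i).* Put $\ell_k=(2^k-1)R$. From a cube of side $\ell_k$, remove the $d$ central slabs of width $R$. Their volume is at most $dR\ell_k^{d-1}$, and they leave $2^d$ separated cubes of side $\ell_{k-1}$.

Since $\mathcal E(\emptyset)=0$ and $J$ is additive, Lemmas A.2 and A.3 give by induction that
$$\mathcal E(A)\le2\exp\Big(4d\bar\lambda R\sum_{j\le k}\ell_j^{d-1}\Big)J(A)$$
for every $A$ in a cube of side $\ell_k$. As $\ell_{j-1}\le\ell_j/2$ and $d\ge2$, the sum is at most $2\ell_k^{d-1}$. Finally, the smallest $\ell_k\ge\ell$ satisfies $\ell_k\le3\ell$. ∎

### A.2 From cubes to the window

**Lemma A.4.** *Fix $A\subseteq W$, a coordinate direction and an integer $m\ge2$. For $0\le k<m$, let $S_k$ be the part of $A$ where that coordinate lies in $[2kR,(2k+1)R)$ modulo $2mR$. Then, for some $k$,*
$$(1-1/m)\{\mathcal E(A)+3\bar\lambda|W|\}\le\mathcal E(A\setminus S_k)+3\bar\lambda|W|.$$

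*Proof.* By Proposition 4.1(i), $\mathcal E(A)$ is finite. Condition on the pattern outside $A$, and keep the notation $Q,P,q,f$ for the conditional laws and densities. Define
$$V(x)=\log\{\bar\lambda^{n(x)}f(\emptyset)/f(x)\}\in[0,\infty].$$
Stability makes $V$ increasing in $x$. The finite range makes it additive over separated configurations. As the $S_k$ are separated, $\sum_kV(X_{S_k})\le V(X)$. Also, $f(\emptyset)\le1$ and Jensen's inequality give
$$\mathrm E_QV(X)\le\mathrm{KL}(Q|P)+\mathrm E_Q\log\frac{\bar\lambda^{n(X)}}{q(X)}\le\mathrm{KL}(Q|P)+\bar\lambda|A|.$$

Let $S_k^+$ be the part of $A$ within distance $R$ of $S_k$, so that $\sum_k|S_k^+|\le2|A|$. Let $q_k$ and $f_k$ be the marginal densities of $X_{S_k}$. Stability gives $q_k(y)\le\bar\lambda^{n(y)}$. By (2.1),
$$f_k(y)\ge\int f(y\cup x)\,\nu_{A\setminus S_k^+}(\mathrm dx)=\frac{f(y)}{f(\emptyset)}P(X_{S_k^+}=\emptyset)\ge\bar\lambda^{n(y)}e^{-V(y)-\bar\lambda|S_k^+|}.$$
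Combining these bounds,
$$\sum_k\mathrm{KL}(q_k|f_k)\le\mathrm{KL}(Q|P)+3\bar\lambda|A|.$$
Now average over the pattern outside $A$. The chain rule gives $\mathcal E(A)=\mathrm E\,\mathrm{KL}(q_k|f_k)+\mathcal E(A\setminus S_k)$ for each $k$. Hence
$$\mathcal E(A)\le\frac{\mathcal E(A)+3\bar\lambda|W|}m+\frac1m\sum_k\mathcal E(A\setminus S_k),$$
and the claim follows by choosing the largest term in the sum. ∎

*Proof of Proposition 4.1(ii).* Apply Lemma A.4 once in each direction, starting from $W$. What remains is the intersection of $W$ with a union of separated cubes $\Delta_j$ of side $(2m-1)R$. By Lemma A.3 and $(1-1/m)^d\ge1-d/m$,
$$(1-d/m)\,\mathcal E(W)\le\sum_j\mathcal E(\Delta_j\cap W)+3d\bar\lambda|W|/m .$$
Now use $1-d/m\ge1/2$. ∎

*Proof of Theorem 4.2.* We may assume $K<\infty$. Then (4.1) follows from Proposition 4.1 and (3.1).

For small $K$, take the largest integer $m$ with $a_d\bar\lambda R^d(2m)^{d-1}\le\frac12\log(1/K)$. The first term in (4.1) is then bounded as in (4.2). The second is at most $4(1+\bar\lambda/\rho)\sqrt K$, which is smaller than the first when $K\le k_0$. ∎

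## B Conditions for the oracle inequality

Insert the points of a finite configuration $x$ one at a time. Let $H(x)$ be the product of the successive values of $H(u,\cdot)$, and let $T(x)$ be the sum of the successive values of $t(u,\cdot)$.

**(B1)** The set $\Theta$ is compact and convex. The functions $H$ and $t$ in (2.2) are translation invariant and have range $R$. The value $H(x)$ does not depend on the order of insertion, and neither does $T(x)$ when $H(x)>0$.

**(B2)** For some $\kappa$ we have $0\le H(u,x)\le\kappa$. Each component of $t$ satisfies either $|t_i|\le\kappa$, or
$$t_i(u,x)=\sum_{v\in x}\phi_i(u,v)$$
with $\phi_i$ symmetric, $0\le\phi_i\le\kappa$, and $\theta_i<0$ throughout $\Theta$.

**(B3)** Let $0^\tau$ be a point at the origin with mark $\tau$. For every vector $v\ne0$, the set of pairs $(\tau,x)$ with $H(x\cup0^\tau)>0$ and $v^\top t(0^\tau,x)\ne0$ has positive $\mu\otimes\nu_{\mathcal B(0,R)}$-measure.

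A boundary condition is a finite configuration $\omega$ outside $W$ with $H(\omega)>0$. It is included in the second argument of $H$ and $t$ and omitted from the notation. The density of $P_\theta$ is then
$$f_\theta(x)=H(x)\exp\{\theta^\top T(x)-|W|\Psi(\theta)\},$$
which defines $\Psi$.

Choose $r_0>0$ so that (B2) holds on the closed $4r_0$-neighbourhood $\Theta^+$ of $\Theta$. On $\Theta^+$, the conditional intensities have a common bound $\bar\lambda$, and $\|t\|\lambda_\theta$ is bounded. In particular, $0\le\Psi\le\bar\lambda$ there.

## C Proof of Theorem 4.5

In this appendix, the positive constants $c$ and $C$ depend only on the family, $\Theta$ and $\rho$.

### C.1 The parameter estimate

In the first two steps, $X\sim P_\theta$.

*Step 1. Concentration of the score.* The score is
$$s(\theta)=\sum_{u\in X}\frac{\rho\,t(u,X\setminus u)}{\lambda_\theta(u,X\setminus u)+\rho}-\sum_{u\in D}\frac{\lambda_\theta(u,X)\,t(u,X)}{\lambda_\theta(u,X)+\rho}.$$
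Cut $W$ along a grid of side $R$, and let $s_\Delta$ be the contribution from the points in a cell $\Delta$. By the GNZ and Campbell formulae, $s_\Delta$ has mean zero given $(X,D)$ outside $\Delta$.

Given the outside pattern $x$, the density of $X_\Delta$ at $y$ is at most
$$f_\theta(x\cup y)/f_\theta(x)\le C^{n(y)}e^{-c\,w(y)}.$$
Here $w(y)\ge0$ is the sum of $T_i(x\cup y)-T_i(x)$ over the components of the second kind in (B2). Since each pair is counted at most twice in the score,
$$\|s_\Delta\|\le C\,n(X_\Delta)+2w(X_\Delta)+C\,n(D_\Delta).$$
Hence $\|s_\Delta\|$ has a conditional exponential moment that is bounded uniformly in $x$. By Taylor expansion, the conditional expectation of $e^{\xi^\top s_\Delta}$ is at most $e^{C\|\xi\|^2}$ for $\|\xi\|\le c$.

As in the coding method of Besag (1974), divide the cells into $2^d$ separated classes. The terms of one class are independent given $(X,D)$ outside that class. Hölder's inequality over the classes gives
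$$\mathrm Ee^{\xi^\top s(\theta)}\le e^{C|W|\|\xi\|^2}\qquad(\|\xi\|\le c).$$
Therefore
$$\Pr(\|s(\theta)\|\ge r|W|)\le Ce^{-c|W|\min(r,r^2)}.\tag{C.1}$$

*Step 2. Curvature.* Let $E_k$ be the set of pairs $(\tau,x)$, with $x$ in $\mathcal B(0,R)$, such that
$$n(x)\le k,\qquad H(x)\ge1/k,\qquad H(0^\tau,x)\ge1/k,$$
computed with the empty boundary condition. The null spaces of the matrices $\Sigma_k=\int_{E_k}tt^\top\,\mathrm d\mu\,\mathrm d\nu$ decrease with $k$. By (B3), their intersection is trivial. Fix $k$ such that $\Sigma_k$ is positive definite.

If the side of $W$ is at least $5R$, choose at least $c|W|$ disjoint cubes $\Delta_j\subset W$ of side $5R$. Put $M_j=t(u,X)t(u,X)^\top$ if $D$ has exactly one point $u$ in the central cube of side $R$, and the mark of $u$ together with the translated pattern $X_{\mathcal B(u,R)}$ belongs to $E_k$. Otherwise put $M_j=0$.

The matrix $M_j$ is bounded and is determined by $(X,D)$ in $\Delta_j$. Condition on the outside of $\Delta_j$. By (2.1) and the finite range, the density of $X_{\Delta_j}$ is at least $c$ at every configuration contained in $\mathcal B(u,R)$ that satisfies the conditions of $E_k$. Thus the conditional mean of $M_j$ is at least $c\Sigma_k$.

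The Azuma–Hoeffding inequality, applied to each entry, gives $\sum_jM_j\ge c|W|I_p$ except with probability $Ce^{-c|W|}$. For smaller windows this statement holds after enlarging $C$.

The negative Hessian of $\mathsf{LRL}$ at $\theta'$ is the sum of $tt^\top\rho\lambda_{\theta'}/(\lambda_{\theta'}+\rho)^2$ over data and dummy points. At the points counted above, $\lambda_{\theta'}\ge c$ for every $\theta'\in\Theta$. The negative Hessian is therefore at least $c\sum_jM_j$ throughout $\Theta$.

*Step 3. Change of measure.* Convexity of $\Theta$ gives $s(\widehat\theta)^\top(\widehat\theta-\theta)\ge0$. On the event of Step 2, it follows that
$$c|W|\,\|\widehat\theta-\theta\|^2\le s(\theta)^\top(\widehat\theta-\theta).$$
Since $\Theta$ is bounded, (C.1) yields $\Pr(\|\widehat\theta-\theta\|\ge r)\le Ce^{-c|W|r^2}$ for all $r>0$. With a smaller $c$,
$$\mathrm E_{P_\theta}\exp(c|W|\,\|\widehat\theta-\theta\|^2)\le C.$$
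Apply the entropy inequality $\mathrm E_QF\le\mathrm{KL}(Q|P_\theta)+\log\mathrm E_{P_\theta}e^F$. The dummy process has the same law under both measures, so it does not change the divergence. This proves (4.3).

### C.2 The divergence of the fitted model

Write $h(\theta')=h(Q|P_{\theta'})$. Since $T$ has an exponential moment under $P_\theta$ and $h(\theta)<\infty$, the entropy inequality gives $\mathrm E_Q\|T\|<\infty$. For $\theta+v\in\Theta^+$,
$$0\le h(\theta+v)=h(\theta)+\Psi(\theta+v)-\Psi(\theta)-v^\top\mathrm E_QT/|W|.\tag{C.2}$$
Define
$$g_\theta(v)=\Psi(\theta+v)+\Psi(\theta-v)-2\Psi(\theta),\qquad\chi_W(\theta)=1+\sup_{0<\|v\|\le r_0}\frac{g_\theta(v)}{\|v\|^2}.$$
The convex function $\Psi$ is bounded on $\Theta^+$, so it is $C$-Lipschitz on the $3r_0$-neighbourhood of $\Theta$. For $\|v\|\le r_0$, adding (C.2) at $v$ and $-v$ gives
$$h(\theta+v)\le2h(\theta)+g_\theta(v)\le2h(\theta)+\min\{C\|v\|,\ \chi_W(\theta)\|v\|^2\}.$$
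Inequality (C.2) also gives $\|\mathrm E_QT\|/|W|\le(h(\theta)+\bar\lambda)/r_0$. Hence, if $\|v\|>r_0$ and $\theta+v\in\Theta$,
$$h(\theta+v)\le C\{h(\theta)+\|v\|^2\}.$$
Taking $v=\widehat\theta-\theta$ and using (4.3) proves (4.4).

It remains to bound $\chi_W$. The Laplacian of the smooth convex function $\Psi$ is nonnegative. Its integral over the $2r_0$-neighbourhood of $\Theta$ is at most $C$, as is seen by integrating each second derivative along lines. Let $\mathcal M$ be the Hardy–Littlewood maximal function of the Laplacian restricted to this neighbourhood.

By the divergence theorem, the mean of $g_\theta$ over the sphere of radius $r\le2r_0$ is at most $r^2\mathcal M(\theta)/p$. Since $g_\theta$ is convex and nonnegative, $g_\theta(v)$ is at most its mean over $\mathcal B(v,\|v\|)$. This is at most $2^p$ times its mean over $\mathcal B(0,2\|v\|)$. Thus $\chi_W\le1+2^{p+2}\mathcal M$, and the weak type $(1,1)$ maximal inequality completes the proof. ∎

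## D Proofs of Theorem 5.1 and Corollary 5.2

Let $L=\lfloor1/(32d\eta)\rfloor$ and $W=[0,N)^d$, where $N$ is a multiple of $L$. We take $z$ large, then $\eta$ small, and finally $N$ large. Constants $C$ may depend on $d$ and $z$, and in D.4 also on $\rho$, but not on $\eta$ or $N$.

Partition $\mathbb R^d$ into unit *cells* indexed by $\mathbb Z^d$, and partition $W$ into *blocks* $B$ of side $L$. Put
$$G(x)=\sum_B\min\{n_+(x_B),n_-(x_B)\}.$$
Call $x$ *admissible* if points of opposite types are more than $R$ apart and no plus point is within distance $R$ of $W^c$. For $s\in\{0,\eta\}$, let $Q_s$ have density proportional to
$$(2z)^{n(x)}e^{sG(x)}\mathbf 1(x\text{ admissible}).$$
We shall take $Q=Q_\eta$.

Adding a point increases $G$ by zero or one, so both laws are $4z$-stable. The factor $e^{\eta G}$ favours whichever type is in the minority in a block. In particular, for admissible $x$,
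$$\lambda_Q(u,x)=\lambda_{\theta(\eta)}(u,x)\quad\text{if }u\in B,\ \ n_+(x_B)<n_-(x_B),\ \ \operatorname{dist}(u,W^c)>R.\tag{D.1}$$

### D.1 A contour estimate

We adapt the Peierls argument of Ruelle (1971). Distances between cells are supremum distances between their indices. Put $r=\lceil R\rceil+1$. Points within distance $R$ of each other lie in cells at distance at most $r$.

Join two empty cells of $W$ if their distance is at most $r$, and call the resulting components *contours*.

**Lemma D.1.** *Under $Q_0$ and $Q_\eta$, a given set $\Gamma$ of cells is a union of contours with probability at most $e^{-z|\Gamma|/4}$.*

*Proof. Step 1. The region to be flipped.* Let $x$ belong to the event. Put $\sigma_i=1$ if cell $i$ contains a plus point, and $\sigma_i=-1$ otherwise. Call a nearest neighbour edge *broken* if $\sigma$ differs at its ends. Since $R=2\sqrt d$, each cell contains at most one type, and the negative end of a broken edge is an empty cell of $W$.

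Let $\partial_\Gamma$ be the set of broken edges whose negative end is in $\Gamma$. Consider a box of cells of diameter at most $r$. If it meets $\Gamma$, all its broken edges belong to $\partial_\Gamma$. Otherwise none do.

In particular, every elementary square of $\mathbb Z^d$ contains an even number of edges of $\partial_\Gamma$. These squares generate all cycles, so $\partial_\Gamma$ is the edge boundary of a set $F$ of cells. The cells outside $W$ are connected by unbroken edges, so we may choose $F\subseteq W$. At most $2d|\Gamma|$ edges touch $\Gamma$, so there are at most $4^{d|\Gamma|}$ possibilities for $F$.

*Step 2. Flipping and filling.* Let $\sigma'$ be $\sigma$ with the signs reversed on $F$. Let $x'$ be $x$ with the types reversed on $F$. Let $y$ be any configuration in $\Gamma$ whose points in cell $i$ have type $\sigma_i'$. Every point of $x'\cup y$ then has the type given by $\sigma'$.

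We claim that $x'\cup y$ is admissible. Take two points within distance $R$, and consider the box spanned by their cells. If it meets $\Gamma$, then $\sigma'$ is constant on it and the types agree. Otherwise the box lies entirely inside or entirely outside $F$. Both points then come from $x$, and their types still agree.

The same argument, with one cell outside $W$, shows that points within distance $R$ of $W^c$ have type minus.

*Step 3. The change in $G$.* In each block $B$, take the smaller of $B\cap F$ and $B\setminus F$. Let $U$ be the union of these sets. Reversing all types in a block leaves $G$ unchanged, and reversing one type changes $G$ by at most one. Therefore
$$G(x)\le G(x')+n(x'_U)\le G(x'\cup y)+n\big((x'\cup y)_U\big).$$

To bound $|U|$, join each ordered pair of cells in $B$ by changing the coordinates in order. Each edge is used by at most $L^{d+1}/2$ paths. If $B$ contains $b$ edges of $\partial_\Gamma$, it follows that $|B\cap F|\,|B\setminus F|\le bL^{d+1}/2$. Thus $|U\cap B|\le Lb$, and $|U|\le2dL|\Gamma|$.

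*Step 4. Comparison of weights.* For fixed $\Gamma$ and $F$, the map $(x,y)\mapsto x'\cup y$ is injective and preserves the reference measure. The integral of $(2z)^{n(y)}$ over the permitted $y$ is $e^{z|\Gamma|}$. By (2.1), the probability of the event with this $F$ is at most
$$e^{-z|\Gamma|}\,\mathrm Ee^{\eta n(X_U)}\le\exp(-z|\Gamma|+8z\eta|U|)\le e^{-z|\Gamma|/2}.$$
Sum over $F$ and take $z\ge4d\log4$. ∎

For a contour $\gamma$, let $\bar\gamma$ be the set of cells lying on a segment, possibly of length zero, that is parallel to the first axis and has both ends in $\gamma$. The set $F$ associated with $\gamma$ lies in $\bar\gamma$, because a line through one of its cells crosses $\partial_\gamma$ in both directions.

The set $\{\sigma=1\}$ is the symmetric difference of these sets $F$ over all contours. Hence every cell of $W$ without a minus point lies in some $\bar\gamma$. Moreover,
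$$\operatorname{diam}\bar\gamma\le r|\gamma|,\qquad|\bar\gamma\cap B|\le L|\gamma|.\tag{D.2}$$
The number of possible contours of size $k$ with a given cell in $\bar\gamma$ is at most $b_d^k$, where $b_d$ depends only on $d$. For large $z$ and every cell $i$,
$$\sum_{\gamma:\,i\in\bar\gamma}e^{-z|\gamma|/8}\le\delta:=e^{-z/16}.\tag{D.3}$$

### D.2 The majority in a block

The next bound is of surface order, as in Schonmann (1987). Put $\epsilon_L=\exp(-zL^{d-1}/6400)$.

**Lemma D.2.** *Under $Q_0$ and $Q_\eta$, every block satisfies $\Pr\{n_+(X_B)\ge n_-(X_B)\}\le3\epsilon_L$.*

*Proof.* Let $Y$ count the cells of $B$ without a minus point. Put $w_\gamma=z|\bar\gamma\cap B|/(8L)$, so that $w_\gamma\le z|\gamma|/8$ by (D.2). Expand a product over all possible contours and apply Lemma D.1, the inequality $e^w-1\le we^w$ and (D.3). This gives
$$\begin{aligned}\mathrm Ee^{zY/(8L)}&\le\mathrm E\prod_\gamma\{1+(e^{w_\gamma}-1)\mathbf 1(\gamma\text{ is a contour})\}\\&\le\exp\Big(\sum_\gamma w_\gamma e^{-z|\gamma|/8}\Big)\le e^{z\delta L^{d-1}/8}.\end{aligned}$$
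When $\delta\le1/800$, it follows that $\Pr(Y\ge L^d/400)\le\epsilon_L$.

Next, consider the event that some set of at most $L^d/400$ cells of $B$ contains at least $zL^d/24$ points. By (2.1), its probability is at most
$$2^{L^d}\exp\{(e-1)zL^d/100-zL^d/24\}\le\epsilon_L .$$

Finally, condition on the pattern outside $B$. Configurations of minus points more than $R$ from $B^c$ have total weight $e^{z(L-2R)^d}\ge e^{3zL^d/4}$. Configurations with at most $zL^d/12$ points have total weight at most
$$16^{zL^d/12}\int(4z/16)^{n(y)}\nu_B(\mathrm dy)\le e^{zL^d/2}.$$
Thus $\Pr\{n(X_B)\le zL^d/12\}\le\epsilon_L$.

Outside these three events, $n_+(X_B)<zL^d/24<n(X_B)/2$. ∎

*Proof of Theorem 5.1(i)–(iii).* We have $\lambda_Q\le2\lambda_{\theta(\eta)}$, so $\Phi(\lambda_Q,\lambda_{\theta(\eta)})\le C$. By (D.1) and Lemma D.2,
$$J(W)\le C(\epsilon_L+N^{-1})|W|,\qquad J(\Delta)\le C\epsilon_L|\Delta|$$
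for cubes $\Delta$ as in (iii). Take $N\ge1/\epsilon_L$. Since $L\ge1/(64d\eta)$, the first bound in (i) follows when $c_d$ is small enough. Proposition 4.1(i), with $\ell=c_d/\eta$ and $\bar\lambda=4z$, gives (iii) after a further decrease of $c_d$.

A given cell lacks a minus point with probability at most $\delta$. By the Cauchy–Schwarz inequality, for large $z$,
$$\mathrm E_Qn_+\le(4z+1)\sqrt\delta\,|W|\le|W|/200,\qquad\mathrm E_Qn_-\ge|W|/2 .$$
By symmetry of $P_{\theta(0)}$, the mean of $n_+-n_-$ under $P_{\theta(\eta)}$ is a positive multiple of
$$\mathrm E_{P_{\theta(0)}}\big[(n_+-n_-)(e^{\eta n_+}-e^{\eta n_-})\big]\ge0 .$$
This proves (ii).

Restricting the normalizing integral to minus points gives $\Psi(\theta(0))\ge z$. If both activities are divided by four, dropping the hard core shows that $\Psi\le z/2$. Convexity of $\Psi$ therefore gives $\mathrm E_{P_{\theta(0)}}n(X)\ge z|W|/(2\log4)$. By symmetry, $\mathrm E_{P_{\theta(0)}}n_+\ge z|W|/6$. Now (C.2) and convexity yield
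$$h(Q|P_{\theta(\eta)})\ge\frac\eta{|W|}\big(\mathrm E_{P_{\theta(0)}}n_+-\mathrm E_Qn_+\big)\ge\frac{z\eta}7.\tag{D.4}$$
This completes (i). ∎

### D.3 The family contains a much better model

The following proof exchanges two independent samples on a cluster, an idea used by van den Berg (1993).

**Lemma D.3.** $\mathrm E_{Q_\eta}n_+-\mathrm E_{Q_0}n_+\le C\eta|W|$.

*Proof.* Let $X\sim Q_\eta$ and $X'\sim Q_0$ be independent, and fix a cell $i$. Call a cell *active* if it contains a plus point of $X$ or $X'$. Join active cells at distance at most $2r$. Let $Z$ be the component of $i$, empty if $i$ is not active, and let $Z^+$ be its $r$-neighbourhood.

Exchange $X$ and $X'$ on $Z^+$, and call the new first pattern $\widetilde X$. Plus points inside $Z^+$ are more than $R$ from its complement. Plus points outside $Z^+$ are more than $R$ from it. Both new patterns are therefore admissible.

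The active cells are unchanged, so the exchange is an involution. It preserves $\nu_W\otimes\nu_W$ and the total number of points. A change of variables gives
$$\mathrm En_+(X_i')=\mathrm E\big[n_+(X_i)e^{\eta\{G(\widetilde X)-G(X)\}}\big].$$
Since $G(X)-G(\widetilde X)\le n(X_{Z^+})$,
$$\mathrm En_+(X_i)-\mathrm En_+(X_i')\le\eta\,\mathrm E\,n(X_{Z^+})^2 .$$

It remains to bound the last expectation. Suppose that $Z$ reaches distance $k$ from $i$. Then there is a chain of distinct contours $\gamma_1,\gamma_2,\dots$, each labelled by one of the two samples, with $i\in\bar\gamma_1$ and consecutive sets $\bar\gamma_j$ at distance at most $2r$. By (D.2), its total size is at least $k/(3r)$.

Given $\gamma_j$, there are at most $2(4r+1)^d|\bar\gamma_j|\,b_d^l$ choices of a next labelled contour of size $l$, and $|\bar\gamma_j|\le(r|\gamma_j|+1)^d$. An integer $v$ has fewer than $2^v$ compositions. Hence the number of chains of total size $v$ is at most $(b_d')^v$, where $b_d'$ depends only on $d$.

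By Lemma D.1 and independence, each such chain occurs with probability at most $e^{-zv/4}$. For large $z$, therefore, $Z$ reaches distance $k$ with probability at most $Ce^{-k/(3r)}$. The fourth moment of the number of points of $X$ within $k+r$ cells of $i$ is at most $C(k+r)^{4d}$. Summing over $k$ with the Cauchy–Schwarz inequality gives $\mathrm E\,n(X_{Z^+})^2\le C$. Now sum over $i$. ∎

*Proof of Theorem 5.1(iv).* The law $Q_0$ is $P_{\theta(0)}$ conditioned on having no plus points near the boundary. By (2.1), this event has probability at least $e^{-C|W|/N}$. Jensen's inequality gives
$$\begin{aligned}\mathrm{KL}(Q|P_{\theta(0)})&\le\eta\,\mathrm E_{Q_\eta}G-\log\mathrm E_{Q_0}e^{\eta G}+C|W|/N\\&\le\eta(\mathrm E_{Q_\eta}G-\mathrm E_{Q_0}G)+C|W|/N.\end{aligned}$$
We have $G\le n_+$. Lemma D.2 and the Cauchy–Schwarz inequality give $\mathrm E_{Q_0}(n_+-G)\le C\sqrt{\epsilon_L}\,|W|$. By Lemma D.3,
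$$h(Q|P_{\theta(0)})\le C(\eta^2+\eta\sqrt{\epsilon_L}+N^{-1}).$$
This proves (iv) for small $\eta$ and large $N$. ∎

### D.4 The logistic regression estimate

Let $D_\tau$ count the dummy points of type $\tau$ at which $H(u,X)=1$. When $D_\tau>0$, the estimate $e^{\widehat\theta_\tau}$ is the point of its permitted interval closest to $\rho n_\tau/D_\tau$. Hence
$$|\widehat\theta_\tau-\theta_\tau(\eta)|\le C\min\big\{1,\ |\rho n_\tau-e^{\theta_\tau(\eta)}D_\tau|/D_\tau\big\}.\tag{D.5}$$

Consider at least $|W|/C$ disjoint cubes of side $5R$ in $W$. Given its outside, each has probability at least $1/C$ of containing no data point and a dummy point of type $\tau$ in its central cube of side $R$. This follows from (2.1). By the Azuma–Hoeffding inequality, $D_\tau\ge|W|/C$ with probability tending to one as $N\to\infty$.

With integrals taken over marked points of type $\tau$,
$$\rho n_\tau-e^{\theta_\tau(\eta)}D_\tau=\rho\Big(n_\tau-\int\lambda_Q\Big)+\rho\int(\lambda_Q-\lambda_{\theta(\eta)})+\Big(\rho\int\lambda_{\theta(\eta)}-e^{\theta_\tau(\eta)}D_\tau\Big).$$
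The first term is a sum over blocks. Each summand has mean zero given the outside of its block, and depends only on points within distance $R$ of that block. Summands from blocks more than $R$ apart are therefore uncorrelated, and the variance is $O(|W|)$ for fixed $L$.

The second term has expected absolute value at most $C\epsilon_L|W|$, by (D.1), Lemma D.2 and $N\ge1/\epsilon_L$. Given $X$, the third is a multiple of a centred Poisson variable, and its variance is $O(|W|)$.

It follows from (D.5) that
$$\limsup_{N\to\infty}\mathrm E_Q\|\widehat\theta-\theta(\eta)\|\le C\epsilon_L .$$
This gives the first claim in (v). By (C.2), the function $\theta\mapsto h(Q|P_\theta)$ is $C$-Lipschitz on $\Theta$. The second claim follows from (D.4), and Theorem 5.1 is proved. ∎

*Proof of Corollary 5.2.* The upper bound follows from Theorem 4.2.

Multiplying lengths by $s$ multiplies each of $h$, $K$, $\rho$, $\bar\lambda$ and $(\bar\lambda R)^{d/(d-1)}$ by $s^{-d}$. It leaves $\bar\lambda R^d$ unchanged and changes $\log(1/k)$ by an additive constant. For the lower bound we may therefore assume $R=2\sqrt d$.

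Take $z=\bar\lambda/4$ and $\eta=\{c_dz/\log(1/k)\}^{1/(d-1)}$. Then $e_\eta=k$, and Theorem 5.1(i) gives $\psi(k)\ge z\eta/7$, as required. ∎

### D.5 The unmarked example

Let $Q^+$ and $P^+$ be the laws of the plus points $X^+$ under $Q$ and $P_{\theta(\eta)}$. Integrating out the minus points shows that $P^+$ is the area-interaction process with conditional intensity
$$\lambda^+(u,x)=ze^\eta\exp\Big\{-z\Big|(W\cap\mathcal B(u,R))\setminus\bigcup_{v\in x}\mathcal B(v,R)\Big|\Big\}.$$
By the GNZ formula, $\lambda_{Q^+}(u,X^+)=\frac12\mathrm E[\lambda_Q((u,+),X)\mid X^+]$.

Take $u$ more than $R$ from $W^c$, and let $X^\circ$ be $X$ with its minus points in $\mathcal B(u,R)$ deleted. Suppose that minus points are in a strict majority in $X^\circ$ in every block meeting this ball. Given $X^\circ$, the deleted points then do not affect $G$. They form a Poisson process of intensity $z$ on the part of the ball more than $R$ from $X^+$. On this event, (D.1) gives
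$$\tfrac12\mathrm E[\lambda_Q((u,+),X)\mid X^\circ]=\lambda^+(u,X^+).$$

Stability gives $Q(X=X^\circ\mid X^\circ)\ge1/C$. By Lemma D.2, the majority condition therefore fails with probability at most $C\epsilon_L$. Hence $\mathrm E|\lambda_{Q^+}-\lambda^+|\le C\epsilon_L$ at such $u$.

Since $\lambda^+\ge1/C$ and $\Phi(a,b)\le(a-b)^2/b$, the pair $(Q^+,P^+)$ satisfies $J(W)\le C(\epsilon_L+N^{-1})|W|$. The proof of (D.4) applies unchanged, because $\mathrm dP_{\theta(\eta)}/\mathrm dP_{\theta(0)}$ depends only on $X^+$. This proves the claim in Remark 5.4. ∎
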